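\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[british]{babel}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}

\def\bfa{\mathbf{a}}
\def\bfA{\mathbf{A}}
\def\bfB{\mathbf{B}}
\def\bfK{\mathbf{K}}
\def\bfu{\mathbf{u}}
\def\bfU{\mathbf{U}}
\def\bfv{\mathbf{v}}
\def\bfV{\mathbf{V}}
\def\bfz{\mathbf{z}}
\def\bfZ{\mathbf{Z}}
\newcommand{\bfLambda}{\boldsymbol{\Lambda}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
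\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{Limits to separating popularity from sublinear reciprocity\\
in latent space dynamic network actor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent space dynamic network actor models are used to ask whether active actors are also popular once reciprocation is allowed for. We determine how accurately $M$ events among a fixed set of actors can answer this question. We assume that the positions satisfy the known identification conditions, that reciprocity enters through a log cumulative count with coefficient $|\zeta|<1$, and that the event frequencies converge to an equilibrium satisfying a spectral condition. A whole line of choice parameters then shares that equilibrium. If the line has contact of order $k$ with the latent space model, the optimal local error for reciprocity and the latent affinities together is $\min\{M^{-1/(2k)},\nu_M^{-1/2}\}$, where $\nu_M$ is $\log M$, $(\log M)^2$ or $M^{2|\zeta|-1}$ according as $|\zeta|$ is below, at or above $1/2$. The posterior mode attains this rate. With enough actors, $k=1$ for almost all positions. However, every finite order occurs in some dimension, and $k=\infty$ in the receiver-effects model and in the squared-distance model with receiver effects. In these models, for $|\zeta|<1/2$ and all but exceptional activity levels, popularity can be learned only at rate $(\log M)^{-1/2}$. With constant activity rates, and a fixed proportion of the history available only in aggregate, we construct an increasing and a decreasing link between popularity and activity that no test separates consistently.
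\end{abstract}

\keywords{dynamic network actor models; latent space models; lower bounds; reciprocity; relational events}

\section{Introduction}
\label{sec:intro}

In a relational event model, the chance of each interaction depends on the interactions that came before it \citep{but08}. Dynamic network actor models (DyNAMs) \citep{sta:blo17} split this chance into a rate of activity and a choice of receiver. \citet{cai:gol26} add latent positions \citep{hof:raf:han02} to the choice, and relate activity to two summaries of the positions, latent popularity and excess self-affinity. An actor who writes a great deal receives many replies, so this position-rate link is informative only in so far as popularity can be told apart from reciprocation. Their Proposition~1 shows that the latent part of the choice probabilities determines the summaries. It leaves open how much data are needed to isolate that part.

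Confounding between heterogeneity and dependence on the past is an old concern \citep{hec81}, which \citet{juo:wit22} document for relational events by simulation. The standard asymptotic theory gives errors of order $M^{-1/2}$ after $M$ events, but assumes that the information per event has a non-singular limit \citep[Theorem~3.2]{per:wol13}. Slower learning is known in other settings. The closest result to ours is that of \citet{ber:lau21}, who find logarithmic, squared logarithmic and polynomial information for the single memory parameter of the elephant random walk; the same three scales appear below, for the same reason. \citet{leg:sou17} discuss obstacles to estimating a two-colour urn from one path, and \citet{hay:lev24} show that identified peer effects can be hard to estimate. Rates of the form $M^{-1/(2k)}$ arise for independent observations with singular information \citep{rot:cox:bot:rob00}. These results do not say which latent structures can absorb reciprocity, or what is then lost. The aim of this work is to answer both questions.

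We make three contributions. In Section~\ref{sec:model} we exhibit a line of parameters along which reciprocity is exchanged for latent structure while the long-run event frequencies stay fixed. The line generically leaves the latent space model at once, but it can touch it to any order, and it lies inside two standard submodels. Moving along it can reverse the link. Section~\ref{sec:rates} gives a lower bound for all estimators in terms of the order of contact, and shows that the posterior mode of \citet{cai:gol26} attains it; Section~\ref{sec:constant} finds the exact constant in the logarithmic case. Section~\ref{sec:window} shows that consistency itself can be lost when events are recorded only in a window. Section~\ref{sec:discussion} discusses the scope of the results, and the appendices contain the proofs.

\section{The model}
\label{sec:model}

\subsection{A latent space DyNAM}

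There are $n\ge4$ actors, and we observe events $(i_m,j_m,t_m)$, $m=1,\dots,M$, with $n$ fixed and $M\to\infty$. An \emph{array} is a family $y=(y_{ij})_{i\ne j}$. Products, ratios and logarithms of arrays are taken entrywise, $y^\top=(y_{ji})$, and a subscript $+$ denotes a sum. Let $N(m)$ be the array of counts of the first $m$ events. With the statistics used by \citet{cai:gol26}, the rate of actor $i$ and the probability that it selects $j$ are
\begin{equation}
\label{eq:model}
\lambda_i=e^{a_i}(1+N_{+i})^{\xi},\qquad
p_{ij}=\frac{e^{\theta_{ij}}(1+N_{ji})^{\zeta}}{\sum_{l\ne i}e^{\theta_{il}}(1+N_{li})^{\zeta}},
\qquad \theta_{ij}=\bfu_i^\top\bfv_j,
\end{equation}
where $\bfu_i,\bfv_j\in\RR^D$. The process is defined for any array $\theta$, and is unchanged if a constant is added to a row of $\theta$. We write $\simeq$ for equality up to such constants, and $\Theta_D$ for the set of arrays that are $\simeq$ to inner products in dimension $D$.

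Let $\bfB$ be the $n\times n$ matrix of \emph{latent affinities} $B_{ij}=\bfu_i^\top(\bfv_j-\bar\bfv)$. Latent popularity and excess self-affinity are the linear functions
\[
\pi_j=\frac1n\sum_{i=1}^nB_{ij},\qquad \rho_j=B_{jj}-\pi_j ,
\]
and the position-rate link is a regression of $a_j$ on $(\pi_j,\rho_j)$. We treat $\bfa$ as fixed; all our lower bounds hold even if $\xi$ and $\bfa$ are known. We use the identification condition of \citet{cai:gol26}:
\begin{itemize}
\item[(G)] $n\ge2D+2$, every $D$ of the $\bfu_i$ are linearly independent, and every $D+1$ of the $\bfv_j$ are affinely independent.
\end{itemize}

\subsection{Equilibria}

For a positive array $z$ with sum one, let
\[
F(z)_{ij}=\frac{e^{a_i}z_{+i}^{\xi}}{\sum_le^{a_l}z_{+l}^{\xi}}\;
\frac{e^{\theta_{ij}}z_{ji}^{\zeta}}{\sum_{l\ne i}e^{\theta_{il}}z_{li}^{\zeta}} .
\]
An \emph{equilibrium} is a positive solution of $x=F(x)$, and $\Omega_x$ is the event that $N(m)/m\to x$. Given $x$, define the stochastic matrices $P_{ij}=x_{ij}/x_{i+}$ and $Q_{ij}=x_{ji}/x_{+i}$, with zero diagonals. Norms and adjoints for arrays refer to $\langle y,z\rangle=\sum x_{ij}y_{ij}z_{ij}$, and $|\cdot|$ is the Euclidean norm. Put
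\[
(\Pi y)_{ij}=y_{ij}-\sum_lP_{il}y_{il},\qquad Sy=\Pi(y^\top).
\]
Then $\Pi$ is an orthogonal projection, and $\Pi y=\Pi z$ exactly when $y\simeq z$. For $y$ in $\calH=\{y:\langle y,1\rangle=0\}$, differentiation gives $F(x(1+y))=x\{1+Jy+O(\|y\|^2)\}$, where
\[
(Jy)_{ij}=\zeta(Sy)_{ij}+\xi\Big(\sum_lQ_{il}y_{li}-\sum_{r,l}x_{r+}Q_{rl}y_{lr}\Big).
\]
Call an array \emph{additive} if it has the form $\alpha_i+\alpha'_j$. The additive arrays in $\calH$ form a $J$-invariant subspace $\calH_0$. On $\calH/\calH_0$ the operator $J$ is $\zeta$ times transposition, so it is diagonalisable there, with eigenvalues $\zeta$ and $-\zeta$ of multiplicities $n(n-3)/2$ and $(n-1)(n-2)/2$. We call $x$ \emph{regular} if $|\zeta|<1$ and the eigenvalues of $J$ on $\calH_0$ have real parts less than
\[
\gamma=\max\{1/2,|\zeta|\}.
\]

\begin{lemma}
\label{lem:eq}
Let $\theta$ and $\bfa$ be arbitrary, and consider the condition
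\begin{equation}
\label{eq:weak}
|\xi|+|\zeta|+2|\xi\zeta|\le1/2 .
\end{equation}
(i) If \eqref{eq:weak} holds, or if $\xi=0$ and $|\zeta|<1$, then an equilibrium exists and every equilibrium is regular.
(ii) Every regular equilibrium has $\PP(\Omega_x)>0$.
(iii) Under \eqref{eq:weak}, $\PP(\Omega_x)=1$.
\end{lemma}

\subsection{The confounding line}
\label{sec:line}

Let $x$ be an equilibrium, $|\zeta|<1$ and $L=\log x$. Keeping $\xi$ and $\bfa$ fixed, set
\[
\zeta_h=\zeta-h,\qquad \theta_h=\theta+hL^\top,\qquad h\in\RR .
\]
The products $e^{\theta_{ij}}x_{ji}^{\zeta}$ do not change, so $x$ is an equilibrium for every $h$. We call this family the \emph{confounding line}. The equilibrium equations give $L_{ij}=c_i+\theta_{ij}+\zeta L_{ji}$ for some constants $c_i$. Solving the two equations for each pair of actors,
\begin{equation}
\label{eq:L}
L_{ji}=\frac{\theta_{ji}+\zeta\theta_{ij}+c_j+\zeta c_i}{1-\zeta^2}.
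\end{equation}
In the long run the reciprocity statistic is therefore itself a latent space term, and $\theta_h\in\Theta_{2D+1}$ for all $h$. The limiting frequencies can separate $\zeta$ from the positions only through the restriction on the dimension. The strength of that restriction is measured by
\[
\delta(h)=\inf\{\|\Pi(\theta'-\theta_h)\|:\theta'\in\Theta_D\}.
\]

We call a configuration \emph{symmetric} if $\bfu_i=(1,\bfz_i)$ and $\bfv_j=(b_j,\bfLambda\bfz_j)$, with $\bfz_i\in\RR^{D-1}$ and $\bfLambda$ symmetric and invertible. Then $\theta_{ij}=b_j+\bfz_i^\top\bfLambda\bfz_j$. The case $D=1$ is the receiver-effects model, whose sender and receiver effects are those of the social relations model \citep{war:ken:sto79}. The case $\bfLambda=2\,\Id$ is the squared-distance model with receiver effects. For $n\ge2D+2$, almost all symmetric configurations satisfy (G).

\begin{proposition}
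\label{prop:contact}
Suppose that (G) holds, $|\zeta|<1$ and $x$ is an equilibrium.
\begin{itemize}
\item[(i)] Either $\delta(h)\asymp|h|^k$ as $h\to0$ for an integer $k\ge1$, or $\delta$ vanishes near zero, in which case we put $k=\infty$. We call $k$ the order of contact. If $k\ge2$, there is a matrix $\dot\bfB$ such that every configuration with $\Pi\theta'=\Pi\theta_h+g$, for small $h$ and $g$, has
\begin{equation}
\label{eq:Bdot}
\bfB'=\bfB+h\dot\bfB+O(h^2+\|g\|).
\end{equation}
We write $\dot\pi$ and $\dot\rho$ for the two summaries of $\dot\bfB$.
\item[(ii)] If $n\ge2D+4$, then $k=1$ for Lebesgue-almost all positions, whatever the other parameters.
\item[(iii)] For $\xi=0$ and any $|\zeta|<1$, each finite $k$ occurs with $D=2k-1$ and any $n\ge4k+1$.
\item[(iv)] At a symmetric configuration the whole line lies in $\Theta_D$, so $k=\infty$. Along it,
\[
\pi_h=\pi+h\dot\pi,\qquad \rho_h=\Big(1+\frac h{1-\zeta}\Big)\rho .
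\]
Given the other parameters, $\dot\pi=0$ for at most one $\bfa$, up to a common additive constant.
\end{itemize}
\end{proposition}

\subsection{Interpretation for the link}
\label{sec:example}

Take $\xi=0$, $D=1$ and distinct numbers $w_1,\dots,w_n$ with sum zero. For $|\zeta|<1/2$ let
\begin{equation}
\label{eq:example}
u_i=1,\qquad v_j=(1/5-\zeta)w_j,\qquad a_i=w_i+\log\sum_{j\ne i}e^{w_j/5}.
\end{equation}
Substitution shows that $x_{ij}\propto\exp(w_i+w_j/5)$ is an equilibrium for every $\zeta$, and by Lemma~\ref{lem:eq} it is reached almost surely. These models lie on one confounding line, with $\dot\pi=w$.

The activity effects are ordered as the $w_i$, because $w_i>w_l$ implies $x_{il}>x_{li}$ and $x_{ij}>x_{lj}$ for all other $j$. Popularity is $\pi=(1/5-\zeta)w$. At $\zeta=0$ the rankings by activity and by popularity agree. At $\zeta=1/5$ all actors are equally popular, and at $\zeta=2/5$ the two rankings are opposite.

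\section{Inference}
\label{sec:inference}

Let $(\hat\zeta,\hat\bfU,\hat\bfV)$ be a global posterior mode of the choice module in dimension $D$. As in \citet{cai:gol26}, the priors are independent centred Normals, with variance 4 for $\zeta$ and 1 for each coordinate. Hats also denote the resulting affinities and summaries. A statement in probability holds \emph{on $\Omega_x$} if it holds conditionally on that event.

\subsection{Rates of estimation}
\label{sec:rates}

With the convention $M^{-1/\infty}=1$, define
\[
\nu_M=\begin{cases}\log M,&|\zeta|<1/2,\\ (\log M)^2,&|\zeta|=1/2,\\ M^{2|\zeta|-1},&1/2<|\zeta|<1,\end{cases}
\qquad r_M=\min\{M^{-1/(2k)},\nu_M^{-1/2}\}.
\]

\begin{theorem}
\label{thm:rates}
Suppose that (G) holds, and let $x$ be a regular equilibrium with order of contact $k$.
\begin{itemize}
\item[(i)] For any $h_M=o(r_M)$ there are alternatives in dimension $D$, converging to the true parameter and with the same $\xi$ and $\bfa$, with the following properties. Their reciprocity parameter is $\zeta-h_M$. If $k\ge2$, their affinities are $\bfB+h_M\dot\bfB+O(h_M^2)$. Every test of the true parameter against the $M$th alternative, based on $M$ events, has error probabilities with sum at least $\PP(\Omega_x)-o(1)$. The same bound holds for any change of size $o(M^{-1/2})$ in the positions alone.
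\item[(ii)] On $\Omega_x$, $|\hat\zeta-\zeta|+|\hat\bfB-\bfB|=O_P(r_M)$.
\item[(iii)] If the configuration is symmetric and $\rho\ne0$, then $\hat\rho/|\hat\rho|-\rho/|\rho|=O_P(M^{-1/2})$ on $\Omega_x$.
\end{itemize}
\end{theorem}

By (i), no estimator of $\zeta$ has error $o_P(r_M)$ uniformly in a neighbourhood of the true parameter. The same is true of popularity if $k=1$, or if $k\ge2$ and $\dot\pi\ne0$. For $k\ge2$ it is also true of the covariance $\bfa^\top\pi/n$ between activity and popularity whenever $\bfa^\top\dot\pi\ne0$, as is the case in \eqref{eq:example}.

The two terms in $r_M$ correspond to two sources of information: the restriction on the dimension, and the random fluctuations of the counts around equilibrium. At symmetric configurations only the second remains. Even there, by (iii), the relative excess self-affinities are estimated at the usual rate.

\subsection{The efficiency bound}
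\label{sec:constant}

For a regular equilibrium with $|\zeta|<1/2$, define an operator on $\calH$ and a positive number by
\[
\Sigma=\int_0^\infty e^{-t}e^{tJ}e^{tJ^*}\,dt,\qquad \calI=\operatorname{tr}(S\Sigma S^*).
\]

\begin{theorem}
\label{thm:constant}
Suppose that (G) and \eqref{eq:weak} hold, $|\zeta|<1/2$ and $k=\infty$. Let $\pi_h$ and $\EE_h$ denote popularity and expectation along the confounding line. Every sequence of estimators $\tilde\pi_M$ satisfies
\[
\lim_{A\to\infty}\liminf_{M\to\infty}\ \sup_{|h|\le A/\sqrt{\log M}}\ (\log M)\,\EE_h|\tilde\pi_M-\pi_h|^2\ \ge\ \frac{|\dot\pi|^2}{\calI}.
\]
The posterior mode has the corresponding limit law: $\sqrt{\log M}\,(\zeta-\hat\zeta,\ \hat\pi-\pi)$ converges in distribution to $(1,\dot\pi)$ times an $\NN(0,1/\calI)$ variable. If moreover $\xi=0$ and $x=x^\top$, and $1,\mu_2,\dots,\mu_n$ are the eigenvalues of $P$, then
\begin{equation}
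\label{eq:info}
\calI=\frac{n(n-3)}{2(1-2\zeta)}+\frac{(n-1)(n-2)}{2(1+2\zeta)}+\sum_{l=2}^n\frac1{1+2\zeta\mu_l}.
\end{equation}
\end{theorem}

In this regime, when $\dot\pi\neq0$, halving the asymptotic standard error of popularity requires $M^4$ events in place of $M$.

\subsection{Observation windows}
\label{sec:window}

Logarithmic information means that each doubling of the history contributes about the same amount. This suggests that a late window carries bounded information, however many events it contains. Suppose that events $M_0+1,\dots,M$ are recorded, together with the totals $N(M_0)$, so that every statistic in the window can be computed exactly.

\begin{theorem}
\label{thm:window}
Let $\xi=0$ and $|\zeta|<1/2$, with $\theta$ and $\bfa$ arbitrary. Let $M_0\to\infty$ with $M/M_0$ bounded. At any two fixed points of the confounding line with $|\zeta_h|<1/2$, the laws of the recorded data are mutually contiguous. If the totals are not recorded and $M/M_0\to1$, the total variation distance between the laws tends to zero.
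\end{theorem}

Contiguous sequences of laws have the same constant limits in probability. In example \eqref{eq:example}, therefore, no test separates the increasing link at $\zeta=0$ from the decreasing link at $\zeta=2/5$ with both errors tending to zero.

The theorem also determines what happens if the counts are restarted at the beginning of the window and $M-M_0\to\infty$. At $\zeta=0$ restarting is harmless, and Theorem~\ref{thm:rates} gives $(\hat\zeta,\hat\pi)\to(0,w/5)$ in probability. The same limit then holds for every $|\zeta|<1/2$ in \eqref{eq:example}. With probability tending to one, the fitted model ranks the actors identically by popularity and by the true activity effects, even when they are all equally popular or the true ranking is the opposite one.

\section{Discussion}
\label{sec:discussion}

Identification of the latent positions does not ensure that popularity can be estimated at the usual rate. For generic positions of known dimension that rate is attained, but only because the model rules out the extra dimensions in \eqref{eq:L}. If alternatives of dimension $2D+1$ are allowed, the whole confounding line is available, and the proof of Theorem~\ref{thm:rates}(i) gives the lower bound $\nu_M^{-1/2}$ for $\zeta$ at every regular equilibrium. At symmetric configurations no extra dimension is needed.

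The results have limitations. The upper bounds are pointwise in the parameter, and concern the global posterior mode rather than the output of a particular optimiser. Outside \eqref{eq:weak} we prove only that a regular equilibrium is reached with positive probability. The number of actors is fixed, and the constant \eqref{eq:info} is about $n^2/(1-4\zeta^2)$, so with many actors and a complete history the error in $\zeta$ can be small although it decreases slowly. Finally, \citet{cai:gol26} simulate with $\zeta=0.5$ but estimate $\zeta=1.53$ from their e-mail data. The latter value is outside our range, and we draw no conclusion about that empirical finding.

\newpage
\begin{appendices}

\section{The order of contact}
\label{app:contact}

\begin{proof}[Proof of Proposition~\ref{prop:contact}]
\textit{Part (i).} Let $\mathcal B$ be the set of $n\times n$ matrices with zero row sums and rank at most $D$. By (G), $\bfB$ has rank $D$, so $\mathcal B$ is an analytic manifold near $\bfB$. Deleting the diagonal and applying $\Pi$ maps $\mathcal B$ linearly onto $\Pi\Theta_D$.

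Fix an actor $i$. Choose another actor $j_0$ and disjoint sets $\calR,\calC$ of $D$ actors each, avoiding $i$ and $j_0$. Every $\bfB'\in\mathcal B$ satisfies
\[
\det\big(B'_{lj}-B'_{lj_0}\big)_{l\in\calR\cup\{i\},\,j\in\calC\cup\{i\}}=0 .
\]
All entries except $B'_{ii}-B'_{ij_0}$ are linear functions of $\Pi\theta'$, and by (G) the cofactor of that entry is non-zero at $\Pi\theta$. Solving for it and using the zero row sums gives a rational map $\psi$, analytic near $\Pi\theta$, such that
\begin{equation}
\label{eq:psi}
\bfB'=\psi(\Pi\theta')\quad\text{for every configuration with $\Pi\theta'$ near $\Pi\theta$.}
\end{equation}
Hence $\Pi\Theta_D$ is, near $\Pi\theta$, an embedded analytic manifold, the zero set of an analytic submersion $G$. Therefore $\delta(h)\asymp|G(\Pi\theta_h)|$, and the analytic function $G(\Pi\theta_h)$ either vanishes near zero or has a zero of finite order. Expanding \eqref{eq:psi} gives \eqref{eq:Bdot}, where $\dot\bfB$ is the derivative of $\psi$ in the direction $\Pi(L^\top)$.

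\textit{Part (ii).} Take disjoint sets $\calR,\calC$ of size $D+2$. Choose $\alpha\ne0$ supported on $\calR$ and orthogonal to the constants and the columns of $\bfU$. Choose $\alpha'\ne0$ supported on $\calC$ and orthogonal to the constants and the columns of $\bfV$. The functional $y\mapsto\alpha^\top y\alpha'$ uses no diagonal entries. It vanishes on additive arrays, on $\theta$, and on every tangent vector $\dot\bfU\bfV^\top+\bfU\dot\bfV^\top$. By \eqref{eq:L}, its value at $L^\top$ is
\[
(\alpha^\top\bfV)(\bfU^\top\alpha')/(1-\zeta^2).
\]
We can choose $\alpha$ and $\alpha'$ as functions of $(\bfu_i)_{i\in\calR}$ and $(\bfv_j)_{j\in\calC}$. With these fixed, the numerator is a non-zero bilinear form in $(\bfv_i)_{i\in\calR}$ and $(\bfu_j)_{j\in\calC}$. For almost all positions, then, $\Pi(L^\top)$ is not tangent and $k=1$.

\textit{Part (iii).} Let $\bfA$ be the $k\times k$ Jordan block with eigenvalue $\zeta$, and put
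\[
\bfK=\begin{pmatrix}0&\bfA\\ \Id&0\end{pmatrix},\qquad
\bfK_h=\bfK-(\zeta-h)\bfK^\top=\begin{pmatrix}0&\bfA-(\zeta-h)\Id\\ \Id-(\zeta-h)\bfA^\top&0\end{pmatrix}.
\]
Then $\bfK_0$ has rank $2k-1=D$, and $|\det\bfK_h|=|h|^k|1-\zeta^2+h\zeta|^k$. For an $n\times2k$ matrix $\bfZ$, take $x_{ij}\propto\exp\{(\bfZ\bfK\bfZ^\top)_{ij}\}$, $a_i=\log x_{i+}$ and $\theta=\bfZ\bfK_0\bfZ^\top$. Then $x$ is an equilibrium and $\theta_h\simeq\bfZ\bfK_h\bfZ^\top$. A rank factorisation of $\bfK_0$ gives $\bfU$ and $\bfV$, each a surjective linear function of $\bfZ$, so (G) holds for almost all $\bfZ$.

The smallest singular value of $\bfK_h$ has order $|h|^k$, so $\delta(h)=O(|h|^k)$. Conversely, take disjoint sets $\calR,\calC$ of size $2k$ and a further actor $j_0$. The determinant of $(y_{lj}-y_{lj_0})_{l\in\calR,j\in\calC}$ is a polynomial in $\Pi y$ that vanishes on $\Theta_D$, so it is $O(\delta(h))$ at $y=\theta_h$. For almost all $\bfZ$, its value there is a non-zero constant times $\det\bfK_h$. Thus $\delta(h)\asymp|h|^k$.

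\textit{Part (iv).} By \eqref{eq:L},
\[
(\theta_h)_{ij}\simeq b_j+h\,\frac{c_j+\zeta b_j}{1-\zeta^2}+\Big(1+\frac h{1-\zeta}\Big)\bfz_i^\top\bfLambda\bfz_j .
\]
This lies in $\Theta_D$, with the same sender positions and with receiver positions affine in $h$. Since $\rho_i=(\bfz_i-\bar\bfz)^\top\bfLambda(\bfz_i-\bar\bfz)$, both formulae follow. The equation $\dot\pi=0$ determines $(c_j)$ up to a constant. It then determines $x$ by \eqref{eq:L}, and so determines $a_i=\log x_{i+}-\xi\log x_{+i}$ up to a constant.
\end{proof}

\section{Fluctuations of the counts}
\label{app:fluct}

In this appendix $\theta$ is an arbitrary array. We use the stochastic approximation method for urns \citep{pem07} and standard martingale theorems \citep{hal:hey80}. Positive constants $c,C$ may change from line to line. Put
\[
\tau_m=m+n(n-1),\qquad X_m=\{1+N(m)\}/\tau_m,\qquad Y_m=X_m/x-1\in\calH .
\]
Let $\calF_m$ be the history of the first $m$ events, and $q_m$ the conditional law of $(i_{m+1},j_{m+1})$. Then $q_m=F(X_m)+O(1/m)$, uniformly when the entries of $X_m$ are bounded away from zero.

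\medskip
\begin{proof}[Proof of Lemma~\ref{lem:eq}(i) and (iii)]
\textit{Part (i).} Let $\kappa=|\xi|+|\zeta|<1$. Every entry of $F(z)$ is at least $c(\min z)^\kappa$. So $F$ preserves $\{z:\min z\ge\varepsilon\}$ for small $\varepsilon$, and Brouwer's theorem gives an equilibrium.

If $\alpha_i+\alpha'_j$ is an eigenvector of $J$ in $\calH_0$ with eigenvalue $\mu$, then, modulo constant vectors,
\[
\mu\alpha'=\zeta\alpha,\qquad \mu\alpha=\xi(Q\alpha+\alpha')-\zeta P\alpha .
\]
Any two rows of $P$ have a positive entry in a common column, and likewise for $Q$. Both matrices therefore strictly contract the seminorm $\max_{i,j}|\alpha_i-\alpha_j|$. If $|\mu|\ge1/2$, then $\alpha$ is not constant, and the equations give $|\mu|<|\xi|+|\zeta|+2|\xi\zeta|$. Under either hypothesis the right-hand side is at most $\gamma$, which proves regularity.

\textit{Part (iii).} Now $\kappa\le1/2$. The entries of $q_m$ are at least $c(\min X_m)^\kappa\ge c\tau_m^{-\kappa}$. By the conditional Borel--Cantelli lemma, almost surely
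\begin{equation}
\label{eq:BC}
X_{m,ij}\sim m^{-1}\sum_{l<m}q_{l,ij}.
\end{equation}
Let $\varepsilon_m=\min_{l\le m}\min X_l$. For large $m$, \eqref{eq:BC} gives $\min X_m\ge c\varepsilon_m^\kappa$. Applying this at times of a new minimum shows that $\inf_m\varepsilon_m>0$. Hence $R=\limsup_m\max|\log(X_m/x)|$ is finite.

Suppose that $R>0$, and let $\max|\log(z/x)|\le R$. The ratio $x_{ij}/F(z)_{ij}$ is a product of two weighted averages, one of numbers in $[e^{-2|\xi|R},e^{2|\xi|R}]$ and one of numbers in $[e^{-2|\zeta|R},e^{2|\zeta|R}]$. In each average, a term with positive weight equals one. So $\max|\log(F(z)/x)|\le R'$ for some $R'<R$ that does not depend on $z$. Continuity of $F$ and \eqref{eq:BC} give $R\le R'$, a contradiction.
\end{proof}

Part (ii) is obtained in Step 1 of the next proof. Let $V_M=\min_g\sum_{m<M}\|SY_m-g\|^2$.

\begin{lemma}
\label{lem:fluct}
Let $x$ be regular. On $\Omega_x$,
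\[
\sum_{m<M}\|Y_m\|^2=O_P(\nu_M),\qquad \nu_M/V_M=O_P(1).
\]
If $|\zeta|<1/2$, then on $\Omega_x$ we also have, whenever $M/M_1$ is bounded,
\begin{equation}
\label{eq:diff}
\sqrt M\,Y_M=O_P(1),\qquad \sum_{m<M}\|Y_m\|=O_P(\sqrt M),\qquad \sum_{M_1\le m<M}\|Y_m\|^2=O_P(1),
\end{equation}
and $\sum_{m<M}\|SY_m\|^2/\log M\to\calI$ in probability.
\end{lemma}

\begin{proof}
\textit{Step 1: localisation.} Let $e_m$ be the indicator array of event $m$, and $\eta_{m+1}=(e_{m+1}-q_m)/x$. Then
\begin{equation}
\label{eq:SA}
Y_{m+1}=Y_m+\tau_{m+1}^{-1}\{(J-\Id)Y_m+\eta_{m+1}+R_m\}.
\end{equation}
The $\eta_m$ are bounded martingale differences in $\calH$. For small $Y_m$ we have $\|R_m\|\le C(\|Y_m\|^2+1/m)$, and the conditional covariance operator of $\eta_{m+1}$ is $\Id+O(\|Y_m\|+1/m)$.

Fix a small $\varepsilon>0$ and a large $m_0$, and let $\sigma$ be the first $m\ge m_0$ with $\|Y_m\|>\varepsilon$. For $m\ge\sigma$, continue \eqref{eq:SA} with $R_m=0$ and $\eta_{m+1}=e'_{m+1}/x-1$, where the $e'_m$ are indicators of independent draws from $x$. Nothing changes on $\{\sigma=\infty\}$, and as $m_0\to\infty$ these events increase to a set containing $\Omega_x$. It suffices to prove the claims for the modified process on $\{\sigma=\infty\}$.

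If $|\zeta|<1/2$, choose $\gamma_0\in(0,1/2)$ above the real parts of all eigenvalues of $J$. Otherwise put $\gamma_0=|\zeta|$. By regularity this is a semisimple eigenvalue, and all the others have smaller real parts. In both cases the Jordan form gives
\[
\|\Phi_{m,l}\|\le C(l/m)^{1-\gamma_0},\qquad \Phi_{m,l}=\prod_{r=l+1}^m\{\Id+(J-\Id)/\tau_r\}.
\]
Choose $(1-\gamma_0)/2<\beta<\beta'<1-\gamma$, and an inner product with $\langle y,(J-\Id)y\rangle_*\le-\beta'\|y\|_*^2$. For $\varepsilon$ small and $m_0$ large, \eqref{eq:SA} gives
\[
\EE(\|Y_{m+1}\|_*^2\mid\calF_m)\le(1-2\beta/\tau_{m+1})\|Y_m\|_*^2+Cm^{-2},\qquad m\ge m_0,
\]
where $C$ does not depend on $m_0$. Since $2\beta<1$, iteration gives $\EE\|Y_m\|^2=O(m^{-2\beta})$. Also, $m^\beta\|Y_m\|_*^2$ is a supermartingale up to summable deterministic terms, so $\|Y_m\|=O(m^{-\beta/2})$ almost surely.

Every count array with total $m_0$ has positive probability, including one with $\|Y_{m_0}\|\le C/m_0$. Starting from it, the maximal inequality for the supermartingale $\|Y_m\|_*^2+C\sum_{l\ge m}l^{-2}$ bounds the probability of $\sigma<\infty$ by $C/(\varepsilon^2m_0)<1$. This proves Lemma~\ref{lem:eq}(ii).

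\textit{Step 2: upper bounds.} Since $\gamma_0+2\beta>1$, the series $\sum_ll^{-\gamma_0}\|R_l\|$ has finite expectation. Solving \eqref{eq:SA}, almost surely
\[
Y_m=Z_m+O(m^{\gamma_0-1}),\qquad Z_m=\sum_{l=m_0+1}^m\Phi_{m,l}\eta_l/\tau_l .
\]
Moreover $\EE\|Z_m\|^2\le Cm^{2\gamma_0-2}\sum_{l\le m}l^{-2\gamma_0}$, which is $O(1/m)$, $O(m^{-1}\log m)$ or $O(m^{2|\zeta|-2})$ in the three regimes. This proves the first claim and \eqref{eq:diff}.

\textit{Step 3: $|\zeta|<1/2$.} We derive a weak form of the quadratic strong law \citep{pel98}. Let $H_m=\tau_mZ_m\otimes Z_m$ and $\mathcal L(H)=JH+HJ^*-H$. From $\tau_{m+1}Z_{m+1}=(\tau_m\Id+J)Z_m+\eta_{m+1}$,
\[
\EE(H_{m+1}-H_m\mid\calF_m)=\mathcal L(Z_m\otimes Z_m)+\{\Id+o(1)\}/\tau_{m+1}+O(\|Z_m\|^2/m),
\]
and the martingale part of the increment is $O(\|Z_m\|+1/m)$. The sum of the martingale parts is $O_P(\sqrt{\log M})$, and $H_M=O_P(1)$. Hence $\mathcal L(\sum_{m<M}Z_m\otimes Z_m)/\log M\to-\Id$ in probability. Now $\mathcal L$ is invertible, $\mathcal L(\Sigma)=-\Id$ and $\sum\|Y_m-Z_m\|^2<\infty$. So $\sum_{m<M}\|SY_m\|^2/\log M\to\calI$. By \eqref{eq:diff}, centring changes the sum by $O_P(1)$, and $V_M/\log M\to\calI$ too.

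\textit{Step 4: $|\zeta|=1/2$.} For this step and the next, let $f(y)$ be the alternating sum of $y_{ij}+y_{ji}$ around a four-cycle if $\zeta>0$, and the sum of $y_{ij}-y_{ji}$ around a triangle if $\zeta<0$. It vanishes on additive arrays, $f(Sy)=\operatorname{sgn}(\zeta)f(y)$ and $f(Jy)=\gamma f(y)$. In particular,
\begin{equation}
\label{eq:V}
V_M\ge c\Big[\sum_{m<M}f(Y_m)^2-\frac1M\Big\{\sum_{m<M}f(Y_m)\Big\}^2\Big].
\end{equation}
Let $\phi_m=\prod_{l=1}^m\{1-(1-\gamma)/\tau_l\}\sim cm^{\gamma-1}$. Then $W_m=f(Z_m)/\phi_m$ is a martingale with increments $f(\eta_m)/(\phi_m\tau_m)$.

For $\gamma=1/2$ these increments are bounded, and the predictable variation is asymptotic to $c\log m$. By the martingale functional central limit theorem, $W_{\lfloor M^t\rfloor}/\sqrt{c\log M}$, $0\le t\le1$, converges to Brownian motion. Hence $\sum_{m<M}f(Z_m)^2/(\log M)^2$ converges in law to a positive multiple of the integral of a squared Brownian motion, which is almost surely positive. By Step 2, both $\sum_{m<M}\|Y_m-Z_m\|^2$ and the subtracted term in \eqref{eq:V} are $O_P(\log M)$. The claim follows.

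\textit{Step 5: $|\zeta|>1/2$.} Now $W_m$ is bounded in $L^2$ and $\sum l^{-\gamma}\|R_l\|<\infty$, so $f(Y_m)/\phi_m$ has an almost sure limit $W$. Divided by $M^{2\gamma-1}$, the right-hand side of \eqref{eq:V} tends to $cW^2\{(2\gamma-1)^{-1}-\gamma^{-2}\}$, and the factor in braces is positive. It remains to show that $\PP(W=0,\sigma=\infty)=0$.

We remove the non-linear terms by Poincar\'e's normal form method. Let $\Psi(y)=F(x(1+y))/x-1-y$, and fix an integer $d\ge2/\beta$. There is a polynomial $\tilde f(y)=f(y)+O(\|y\|^2)$ on $\calH$ such that
\[
\langle\nabla\tilde f(y),\Psi(y)\rangle=(\gamma-1)\tilde f(y)+O(\|y\|^{d}).
\]
Indeed, on homogeneous polynomials of degree $r\ge2$, the map $p\mapsto\langle\nabla p,(J-\Id)y\rangle+(1-\gamma)p$ has eigenvalues with real parts at most $-(r-1)(1-\gamma)<0$. It is thus invertible, and the terms of $\tilde f$ can be found one degree at a time.

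Put $\chi_{m+1}=\langle\nabla\tilde f(Y_m),\eta_{m+1}\rangle$ for $m<\sigma$, and $\chi_{m+1}=f(\eta_{m+1})$ otherwise. For $\varepsilon$ small and $m\ge m_0$ large, these are bounded martingale differences with conditional variances at least $c$. Taylor's formula and $\|Y_m\|^d=O(1/m)$ give, almost surely on $\{\sigma=\infty\}$,
\[
\tilde f(Y_{m+1})=\{1-(1-\gamma)/\tau_{m+1}\}\tilde f(Y_m)+\chi_{m+1}/\tau_{m+1}+O(m^{-2}).
\]
On this event $\tilde f(Y_m)/\phi_m$ therefore converges, and its limit is $W$ because $\EE\|Y_m\|^2/\phi_m\to0$. Consequently, on $\{W=0,\sigma=\infty\}$,
\begin{equation}
\label{eq:tail}
\tilde f(Y_m)/\phi_m+\Gamma_m=O(m^{-\gamma}),\qquad \Gamma_m=\sum_{l>m}\chi_l/(\phi_l\tau_l).
\end{equation}
Given $\calF_m$, the variable $\Gamma_m$ has mean zero and variance at least $cm^{1-2\gamma}$. By Burkholder's inequality its fourth moment is at most $Cm^{2-4\gamma}$. The Paley--Zygmund inequality shows that
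\[
\PP\{|\tilde f(Y_m)/\phi_m+\Gamma_m|\ge cm^{1/2-\gamma}\mid\calF_m\}\ge c .
\]
By L\'evy's zero-one law these events occur infinitely often, almost surely. So \eqref{eq:tail} has probability zero.
\end{proof}

\section{The likelihood and the main theorems}
\label{app:lik}

For $h\in\RR$ and $g$ in the range of $\Pi$, let $\ell_M(h,g)$ be the log-likelihood ratio of $(\zeta_h,\theta_h+g)$ to $(\zeta,\theta)$. Up to $\simeq$, every choice parameter has exactly one such representation. The rate part of the likelihood cancels, so $\ell_M$ is also the ratio for the full data, including the times.

\begin{lemma}
\label{lem:lik}
Let $x$ be regular. The function $\ell_M$ is concave. On $\Omega_x$, uniformly over bounded scalars $s$ and bounded arrays $t$ in the range of $\Pi$,
\[
\ell_M\Big(\frac s{\sqrt{\nu_M}},\frac t{\sqrt M}\Big)=s\Delta_M+\langle t,\Delta_M'\rangle-\tfrac12\mathcal Q_M(s,t)+o_P(1),
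\qquad
\mathcal Q_M(s,t)=\sum_{m<M}\Big\|\frac t{\sqrt M}-\frac{s\,SY_m}{\sqrt{\nu_M}}\Big\|^2 .
\]
Here $\Delta_M$, $\Delta'_M$, the eigenvalues of $\mathcal Q_M$ and their reciprocals are all $O_P(1)$. If $|\zeta|<1/2$ and $\PP(\Omega_x)=1$, then $\mathcal Q_M(s,t)\to\calI s^2+\|t\|^2$ in probability and $\Delta_M\to\NN(0,\calI)$ in distribution.
\end{lemma}

\begin{proof}
After $m$ events, the two linear predictors differ by a constant plus $d_m=g-h\log(1+Y_m^\top)$. Writing $(i,j)$ for event $m+1$, its contribution to $\ell_M$ is $d_{m,ij}-\log\sum_lp_{il}\exp(d_{m,il})$, which is concave in $(h,g)$.

At the stated scale, on $\Omega_x$, we have $\max_{m<M}\|d_m\|\to0$, and $\sum_{m<M}\|d_m\|^2=O_P(1)$ by Lemma~\ref{lem:fluct}. Taylor's formula gives
\[
\ell_M=\sum_{m<M}\Big(d_{m,ij}-\sum_lp_{il}d_{m,il}\Big)-\frac12\sum_{m<M}\operatorname{Var}_{p_{i\cdot}}(d_{m,i\cdot})+o_P(1).
\]
The first sum is a martingale, linear in $(s,t)$, and defines $\Delta_M$ and $\Delta'_M$. Since $q_m\to x$, $Y_m\to0$ and any fixed number of initial terms is negligible, its predictable variation is $\sum\|\Pi d_m\|^2+o_P(1)=\mathcal Q_M+o_P(1)$. The second sum differs from this predictable variation by a martingale whose own predictable variation is $O(\sum\|d_m\|^4)=o_P(1)$.

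A martingale $U$ started at zero satisfies $\PP(|U_M|>A,\langle U\rangle_M\le v)\le v/A^2$, by stopping and Chebyshev's inequality. Applied to these two martingales, this proves the expansion and the bounds on $\Delta_M,\Delta'_M$. Uniformity holds because the two sums are linear and quadratic in $(s,t)$.

With $\bar Y=M^{-1}\sum_{m<M}Y_m$,
\[
\mathcal Q_M(s,t)=\big\|t-s\sqrt{M/\nu_M}\,S\bar Y\big\|^2+s^2V_M/\nu_M ,
\]
and $M\|\bar Y\|^2\le\sum\|Y_m\|^2$. The claims about $\mathcal Q_M$ now follow from Lemma~\ref{lem:fluct}. The martingale central limit theorem gives the limit of $\Delta_M$; its Lindeberg condition holds because the increments are bounded by the predictable quantities $C\|d_m\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\textit{Part (i).} By Proposition~\ref{prop:contact}, there are $g_M$ with $\theta_{h_M}+g_M\in\Theta_D$ and $\|g_M\|=O(|h_M|^k)=o(M^{-1/2})$, where $g_M=0$ if $k=\infty$. By \eqref{eq:psi} the affinities converge to $\bfB$, which has rank $D$, so the positions can be chosen to converge too. For $k\ge2$, \eqref{eq:Bdot} gives the stated expansion. Since $h_M=o(\nu_M^{-1/2})$, Lemma~\ref{lem:lik} gives $\ell_M(h_M,g_M)\to0$ in probability on $\Omega_x$. The error probabilities of any test sum to at least
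\[
\EE\min\{1,\exp\ell_M(h_M,g_M)\}\ge\PP(\Omega_x)-o(1).
\]
A change in the positions alone is the case $h_M=0$, $g_M=o(M^{-1/2})$.

\textit{Part (ii).} Let $(\hat h,\hat g)$ represent the mode. The prior density is bounded, and is positive at the true parameter, so $\ell_M(\hat h,\hat g)\ge-C$. By Lemma~\ref{lem:lik}, for $A$ and then $M$ large, $\ell_M<-C$ on the whole sphere $s^2+\|t\|^2=A^2$ with conditional probability arbitrarily close to one. As $\ell_M$ is concave and vanishes at zero, the inequality extends to the outside of the sphere. Hence
\begin{equation}
\label{eq:mode}
\hat h=O_P(\nu_M^{-1/2}),\qquad \hat g=O_P(M^{-1/2}).
\end{equation}
The fitted array belongs to $\Theta_D$, so $\delta(\hat h)\le\|\hat g\|$. Since $\hat h\to0$, Proposition~\ref{prop:contact} gives $\hat h=O_P(M^{-1/(2k)})$. Thus $\hat h=O_P(r_M)$, and \eqref{eq:psi} gives $\hat\bfB-\bfB=O_P(r_M)$.

\textit{Part (iii).} By \eqref{eq:psi} and \eqref{eq:mode}, $\hat\rho=\rho_{\hat h}+O_P(M^{-1/2})$. By Proposition~\ref{prop:contact}(iv), $\rho_{\hat h}$ is $\rho$ times a scalar that tends to one.
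\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
By Lemmas~\ref{lem:eq} and~\ref{lem:lik}, the confounding line is locally asymptotically normal at $h=0$, with rate $\sqrt{\log M}$ and information $\calI$. For such a family, the local asymptotic minimax squared error of the rescaled parameter is at least $1/\calI$ \citep{haj72}. Since $\pi_h=\pi+h\dot\pi+O(h^2)$, projecting $\tilde\pi_M-\pi$ on $\dot\pi$ gives the lower bound.

For the mode, let $h^*=\Delta_M/(\calI\sqrt{\log M})$. The function $G$ of Appendix~\ref{app:contact} vanishes at $\Pi\theta_{\hat h}$, $\Pi\theta_{h^*}$ and $\Pi\theta_{\hat h}+\hat g$. Taking a second difference,
\[
G(\Pi\theta_{h^*}+\hat g)=O(|h^*-\hat h|\,\|\hat g\|)=o_P(M^{-1/2}).
\]
The model therefore contains a point $(h^*,g^*)$ with $g^*=\hat g+o_P(M^{-1/2})$.

Minimised over the positions with affinities $\bfB'$, the negative log prior density is, up to a constant, $\zeta'^2/8$ plus the nuclear norm of $\bfB'$. This is continuous, so its values at the two points differ by $o_P(1)$. Hence $\ell_M(\hat h,\hat g)\ge\ell_M(h^*,g^*)-o_P(1)$. In Lemma~\ref{lem:lik} the terms in $t$ cancel up to $o_P(1)$, leaving $\calI(\hat h-h^*)^2\log M=o_P(1)$. The limit law follows from that of $\Delta_M$ and from \eqref{eq:Bdot}.

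Finally, let $\xi=0$ and $x=x^\top$. Then $J=\zeta S$, transposition is self-adjoint, and $SS^*=\Pi$. The restriction $S_0$ of $S$ to the range of $\Pi$ is self-adjoint, and $Se^{tJ}=e^{t\zeta S_0}S$. Thus
\[
\calI=\int_0^\infty e^{-t}\operatorname{tr}e^{2t\zeta S_0}\,dt=\operatorname{tr}(\Id-2\zeta S_0)^{-1}.
\]
The additive arrays in the range of $\Pi$ have the form $\alpha_j-(P\alpha)_i$, and $S_0$ acts on them by $\alpha\mapsto-P\alpha$, modulo constants. This gives the eigenvalues $-\mu_2,\dots,-\mu_n$. On the quotient by these arrays $S_0$ is transposition, with eigenvalues $1$ and $-1$ of multiplicities $n(n-3)/2$ and $(n-1)(n-2)/2$. This proves \eqref{eq:info}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Since $\xi=0$, the times form a Poisson process that is independent of the pairs and has the same law along the line, so we omit them. It suffices to compare the law $\PP$ at an arbitrary point with $|\zeta|<1/2$ to the law $\PP_*$ under which the pairs are independent draws from $x$. By Lemma~\ref{lem:eq}, $x$ is regular and $\PP(\Omega_x)=1$.

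Let $M_1=\lfloor M_0/2\rfloor$, and let $\PP'$ follow $\PP$ for $M_1$ events and draw independently from $x$ afterwards. Under both $\PP$ and $\PP'$,
\[
\max_{M_1\le m<M}\|Y_m\|=o_P(1),\qquad \sum_{M_1\le m<M}\|Y_m\|^2=O_P(1).
\]
Under $\PP$ this follows from $Y_m\to0$ and \eqref{eq:diff}. Under $\PP'$, the process $\tau_mY_m$ is a centred random walk started at $\tau_{M_1}Y_{M_1}=O_P(\sqrt M)$, so the maximum is in fact $O_P(M^{-1/2})$.

The log-likelihood ratio of $\PP$ to $\PP'$ is the sum over $M_1\le m<M$ of $\log(q_m/x)$, evaluated at event $m+1$. Under either law, for small $Y_m$, this term has conditional mean and variance $O(\|Y_m\|^2+m^{-2})$. The sum is therefore tight under both laws, which makes them mutually contiguous.

Under $\PP'$ and $\PP_*$, the events in the window have the same law and are independent of $N(M_0)$. It remains to compare the laws of $N(M_0)$. Under both, it is the sum of $N(M_1)=M_1x+O_P(\sqrt M)$ and an independent multinomial array with $M_0-M_1$ trials. Put $d=n(n-1)-1$. By the local limit theorem for the multinomial distribution, for each large $A$ both mass functions eventually lie between $c_AM^{-d/2}$ and $CM^{-d/2}$ on the count arrays with total $M_0$ within distance $A\sqrt M$ of $M_0x$. For large $A$ this set has probability arbitrarily close to one under both laws. The two laws are thus mutually contiguous, which proves the first claim.

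For the second claim, take $M_1=M_0$. If $M/M_0\to1$, then $\sum_{M_0\le m<M}\|Y_m\|^2=o_P(1)$ under $\PP'$. The likelihood ratio then tends to one in $\PP'$-probability, so the total variation distance between $\PP$ and $\PP'$ tends to zero. The events in the window have the same law under $\PP'$ and $\PP_*$.
\end{proof}

\end{appendices}
\end{document}
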